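\documentclass[]{llncs}
\usepackage{amsmath}

\title{Data Polishing: A Short Proof that Pseudo Cliques Become Denser}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the {\em density theorem} of Uno et al., which says that data
polishing increases the density of a pseudo clique having few missing edges
and no vertex of small degree.
The printed statement is false for some values of its parameters, because of
an algebraic slip in its proof.
We give counterexamples, and prove a corrected theorem by one weighted count.
It has the same density bound and the same conclusion as the printed one, and
it is stronger than what the original argument gives after repair.
It also yields the printed theorem unchanged whenever its parameters satisfy
$\gamma\ge 2s-3$, a range that covers the printed corollary, whereas the
printed theorem fails for $1<\gamma\le 2s-4$.
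Finally, we replace the two original examples of non-convergence by a single
simpler one.
\end{abstract}

\section{Introduction}

A cluster in a real network usually lacks some of its edges, and so breaks up
into many maximal cliques.
{\em Data polishing}, due to Uno, Maegawa, Nakahara, Hamuro, Yoshinaka and
Tatsuta~\cite{micro}, rebuilds the graph before the cliques are enumerated.
In the new graph $P^k(G)$, two vertices are adjacent exactly when their closed
neighborhoods in $G$ share at least $k$ vertices.
This rule deletes edges as well as adding them, so one needs a guarantee that
it does not damage the clusters.
The main guarantee in~\cite{micro} is its Theorem~1, which we call the
{\em density theorem}.

The theorem has parameters $\gamma>1$ and $s>2$, and concerns a set $K$ of
$\gamma k$ vertices whose density $\delta$ satisfies
\begin{equation}\label{dens}
 0<1-\delta\le\frac{(s-1)(\gamma-1)^2}{s^2\gamma^2}.
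\end{equation}
It asserts that $K$ is denser in $P^k(G)$ than in $G$, provided that the
degrees inside $K$ satisfy
\begin{equation}\label{printed}
 d_K(v)\ge\frac{(\gamma+1)k}{s}-1\qquad\mbox{for all } v\in K.
\end{equation}
We refer to this assertion as the {\em printed statement}.

The printed statement needs a correction.
Take $\gamma=2$, $s=4$ and $k=16$.
Let $G$ consist of a clique of 31 vertices and one more vertex $z$ adjacent to
14 of them, and let $K$ be the whole vertex set.
Condition~(\ref{dens}) holds since $1-\delta=17/496<3/64$, and
(\ref{printed}) holds since $14\ge 11$.
However, the closed neighborhood of $z$ has only 15 vertices.
Polishing therefore isolates $z$, and the number of missing edges grows from
17 to 31.

In this paper we prove the theorem for all $\gamma>1$ and $s>2$, with
(\ref{dens}) unchanged and with (\ref{printed}) replaced by
\begin{equation}\label{deg}
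 d_K(v)\ge k-1+\frac{(\gamma-1)k}{2s}\qquad\mbox{for all } v\in K.
\end{equation}
When $\gamma\ge 2s-3$, this hypothesis follows from (\ref{printed}).
The original proof divides $K$ into three degree classes, estimates the missing
edges before and after polishing by the class sizes, eliminates one size and
optimizes over another.
We instead weight each vertex by the amount by which its number of
non-neighbors exceeds a threshold.
Every pair that is missing after polishing is heavy, while the total weight is
small, and comparing the two finishes the proof.

Section~2 fixes the notation.
Section~3 proves the density theorem and then examines the limits of the
printed statement.
Section~4, which is not needed for that proof, treats repeated polishing.
Section~5 compares the result with the original argument, and Section~6
concludes.

\subsection{Related Works}

The closest work is~\cite{micro}, which contains the only earlier argument for
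the density theorem that we know.
The polishing method already appears in the report~\cite{report}.
We take two ideas from~\cite{micro}.
One is to bound the common neighborhood of two vertices by their degrees, in
order to get a quadratic bound on the number of missing edges.
The other, used in Section~4, is to prevent convergence by a vertex that
alternates between two sides of a graph.
Our remaining tools are standard: the counting behind Markov's inequality, and
finite projective planes.
No result of~\cite{micro} is assumed.

Deleting edges whose ends have dissimilar neighborhoods was studied by
Satuluri, Parthasarathy and Ruan~\cite{sparsify}, and by Gupta, Roughgarden and
Seshadhri~\cite{triangle}.
Their procedures do not add edges.
Kipouridis and Tsichlas~\cite{systems} study threshold rules that both add and
delete edges, and give non-convergent examples for rules based on common
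neighbors.

\section{Preliminary}

Graphs are finite and simple, and $k$ is a positive integer.
For a vertex $v$ of $G=(V,E)$, the {\em closed neighborhood} $N[v]$ consists of
$v$ and the vertices adjacent to it.
A {\em non-edge} is a pair of distinct non-adjacent vertices.
The operation of {\em $k$-intersection polishing} sends $G$ to the graph
$P^k(G)$ on $V$ in which distinct $u$ and $v$ are adjacent if and only if
$|N[u]\cap N[v]|\ge k$.
In {\em $\theta$-Jaccard polishing}, the condition is
$|N[u]\cap N[v]|/|N[u]\cup N[v]|\ge\theta$ instead.

The {\em density} of $K\subseteq V$ is the fraction of its vertex pairs that
are edges, and $K$ is a {\em $\delta$-pseudo clique} if this fraction
is $\delta$.
We write $d_K(v)$ for the number of neighbors of $v$ in $K$, and put
\[
 n=|K|=\gamma k,\qquad t=n-k=(\gamma-1)k .
\]
For $v\in K$, let $h(v)=n-1-d_K(v)$ be the number of non-edges in $K$ that
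contain $v$.
Let $M$ and $M'$ be the numbers of non-edges of $K$ in $G$ and in $P^k(G)$,
respectively.
Thus
\[
 \sum_{v\in K}h(v)=2M=(1-\delta)\,n(n-1),
\]
and polishing increases the density of $K$ exactly when $M'<M$.

\section{Data Polishing for Pseudo Cliques}

We need only one fact about polishing.

\begin{property}\label{pair}
If $\{u,v\}\subseteq K$ is a non-edge of $P^k(G)$, then $h(u)+h(v)>t$.
\end{property}

\begin{proof}
The sets $N[u]$ and $N[v]$ miss $h(u)$ and $h(v)$ vertices of $K$, so
$k>|N[u]\cap N[v]|\ge n-h(u)-h(v)$.
\qed
\end{proof}

\begin{theorem}\label{main}
Let $\gamma>1$ and $s>2$.
If a $\delta$-pseudo clique $K$ of $\gamma k$ vertices satisfies
{\rm(\ref{dens})} and {\rm(\ref{deg})}, then $K$ has strictly larger density in
$P^k(G)$ than in $G$.
\end{theorem}

\begin{proof}
Put $a=t/(2s)$.
Condition~(\ref{deg}) says that $h(v)\le t-a$ for all $v\in K$, and
(\ref{dens}) gives $0<M<(s-1)t^2/(2s^2)=a(t-2a)$.

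Suppose that $m$ vertices of $K$ have $h(v)>a$, and give each of them the
weight $h(v)-a$.
The total weight is at most $2M-am$.
By Property~\ref{pair} and $h\le t-a$, each of the $M'$ non-edges joins two of
these vertices, and their weights sum to more than $t-2a$.
Each vertex lies in at most $m$ such pairs, so
\[
 (t-2a)M'\;\le\; m(2M-am)\;\le\;\frac{M^2}{a}\;<\;(t-2a)M ,
\]
where the middle inequality is $(M-am)^2\ge0$.
Hence $M'<M$.
\qed
\end{proof}

Theorem~\ref{main} gives the following statements exactly as they appear
in~\cite{micro}.
The second is Corollary~1 of that paper.

\begin{corollary}\label{asprinted}
{\rm(i)} The printed statement holds whenever $\gamma\ge 2s-3$.\\
{\rm(ii)} For $\gamma>2+\sqrt2$, $k$-intersection polishing increases the
density of every $8/9$-pseudo clique with $\gamma k$ vertices and minimum
degree at least $(\gamma+1)k/3$.
\end{corollary}

\begin{proof}
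The bound in (\ref{printed}) minus the bound in (\ref{deg}) equals
$(\gamma-2s+3)k/(2s)$, which proves (i).
For (ii), apply (i) with $s=3$.
We have $\gamma>3$, and (\ref{dens}) becomes $\gamma^2\le2(\gamma-1)^2$, which
holds for $\gamma>2+\sqrt2$.
\qed
\end{proof}

The restriction in (i) cannot be relaxed by much.
Two overlapping cliques already give a counterexample for slightly smaller
$\gamma$.
Note that $\gamma=|K|/k$ is always rational.

\begin{theorem}\label{counter}
For every $s$ and every rational $\gamma$ with $1<\gamma\le 2s-4$, the printed
statement fails for infinitely many $k$.
\end{theorem}

\begin{proof}
The assumption implies $s>5/2$.
Put $\alpha=\max\{0,\frac{s-3}{s(2s-5)}\}$, so that $0\le\alpha<1/2$.
Since $\gamma-1\le2s-5$, we have
\begin{equation}\label{c1}
 \frac{(\gamma+1)k}{s}-k=\frac ts\left(1-\frac{s-2}{\gamma-1}\right)
 \le\alpha t .
\end{equation}
We also have
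\begin{equation}\label{c2}
 2\alpha(1-\alpha)<\frac{s-1}{s^2}.
\end{equation}
This is clear if $\alpha=0$, and otherwise the right side minus the left side
is $(3s-7)/(s^2(2s-5)^2)>0$.

Choose a large $k$ such that $\gamma k$ is an integer.
Partition $K=V$ into sets $A$, $B$ and $S$ with $|A|=\lceil\alpha t\rceil+1$,
$|B|=t+1-|A|$ and $|S|=k-1$.
Let $G$ be the union of the cliques $A\cup S$ and $B\cup S$.
For large $k$ we have $|A|\le|B|$, so the minimum degree is
$|A|+k-2\ge\alpha t+k-1$, and (\ref{printed}) follows from (\ref{c1}).
As $k\to\infty$,
\[
 1-\delta=\frac{2|A||B|}{n(n-1)}\;\longrightarrow\;
 2\alpha(1-\alpha)\frac{(\gamma-1)^2}{\gamma^2},
\]
so (\ref{dens}) holds for large $k$ by (\ref{c2}).
Every non-edge $\{u,v\}$ of $G$ has $N[u]\cap N[v]=S$, and thus remains a
non-edge in $P^k(G)$.
Hence the density does not increase.
\qed
\end{proof}

\section{Repeated Data Polishing}

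In practice, polishing is applied repeatedly.
Under a slightly stronger degree bound, we can count at each vertex separately,
and the estimate can then be iterated.

\begin{theorem}\label{iterate}
Let $\gamma>1$ and $s>2$, and let $K$ be a $\delta$-pseudo clique of
$n=\gamma k$ vertices that satisfies {\rm(\ref{dens})} and has minimum degree
at least $k-1+t/s$.
Then $K$ is a clique after $r$ rounds of $k$-intersection polishing, for every
$r\ge\log_2(2n\ln n)$.
\end{theorem}

\begin{proof}
Put $b=t/s$ and $\rho=2M/(b(t-b))$.
The assumptions give $h\le t-b$ and $\rho\le1-1/n$.
Let $h'$ be defined as $h$, but in $P^k(G)$.
If $h'(u)>0$, then Property~\ref{pair} gives $b<h(u)\le t-b$, and gives
$h(v)>t-h(u)$ for each of the vertices $v$ counted by $h'(u)$.
Hence
\[
 h'(u)\,(t-h(u))\le 2M=\rho\, b(t-b)\le\rho\, h(u)\,(t-h(u)).
\]
Thus $h'(u)\le\rho h(u)$ for every $u\in K$.
So one round preserves the bound $h\le t-b$, and replaces $\rho$ by at most
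$\rho^2$.
After $r$ rounds, the number of non-edges in $K$ is less than
$n^2\exp(-2^r/n)\le1$.
\qed
\end{proof}

The graph as a whole need not converge.
Theorems~2 and~5 of~\cite{micro} show this by two separate constructions, for
$k$-intersection polishing with $k>4$, and for $\theta$-Jaccard polishing with
$\theta\in(0,1/4]\cup(3/11,2/7]$.
One construction covers both, over larger ranges.

\begin{theorem}\label{cycle}
For every $k\ge4$, there are two distinct graphs that $k$-intersection
polishing sends to each other.
The same holds for $\theta$-Jaccard polishing, for every $\theta\in(0,1/2)$.
\end{theorem}

\begin{proof}
Let $d=2^j+1$, and take a projective plane of order $2^j$, or a triangle if
$j=0$.
It has $d^2-d+1$ points and equally many lines.
Each point is on $d$ lines and each line has $d$ points.
Any two points share exactly one line, and any two lines share exactly one
point.
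Replace each point and each line by a clique of $w$ vertices, called a
{\em block}, and join incident blocks completely.
Add a vertex $z$.
Let $G_1$ be the graph obtained by joining $z$ to all point blocks, and $G_2$
the graph obtained by joining $z$ to all line blocks.

In $G_1$, each of $N[u]\cap N[v]$ and $N[u]\cup N[v]$ consists of whole blocks
and possibly $z$.
The numbers of blocks are as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
\ position of $u$ and $v$ & \ intersection\ \ & union\\ \hline
\ the same block & $d+1$ & $d+1$\\
\ incident point and line blocks & $2$ & $2d$\\
\ $z$ and a line block & $d$ & \ $d^2-d+2$\ \ \\ \hline
\ two point blocks, or two line blocks\ \ & $1$ & $2d+1$\\
\ non-incident point and line blocks & $0$ & $2d+2$\\
\ $z$ and a point block & $1$ & $d^2+1$\\ \hline
\end{tabular}
\end{center}
The upper three rows are exactly the edges of $G_2$.
The same table holds in $G_2$ with points and lines exchanged, so it suffices
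to make the polishing rule accept the upper rows and reject the lower ones.

For $k$-intersection polishing, take $d=2$ and $w=k-2$.
The intersections have at least $2w\ge k$ vertices in the upper rows, and at
most $w+1<k$ in the lower rows.

For $\theta$-Jaccard polishing, take the largest $d=2^j+1$ with $d<1/\theta$.
Then $2d-1\ge1/\theta$, so $1/(2d+1)<\theta<1/d$.
As $w\to\infty$, the Jaccard coefficient tends to the ratio of the two entries.
Since $d\ge2$, this ratio is at least $1/d$ in the upper rows and at most
$1/(2d+1)$ in the lower rows.
Any sufficiently large $w$ therefore works.
\qed
\end{proof}

\section{Discussion}

The slip in~\cite{micro} is the equality between lines (2) and (3) of the proof
of its Theorem~1.
There, $\gamma k-(s-1)(\gamma+1)k/s$ is evaluated as $(\gamma-1)k/s$, while its
value is $(\gamma+1-s)k/s$.
The two agree only at $s=2$.

Carried out correctly, that argument shows that the density increases if, for
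some $0<b<t/2$,
\[
 0<1-\delta\le\frac{b(t-b)}{n^2}\qquad\mbox{and}\qquad
 d_K(v)\ge k-1+b\quad\mbox{for all } v\in K .
\]
One can keep the printed density bound by taking $b=t/s$.
Alternatively, when $s<\gamma+1$, one can keep the printed degree bound by
taking $b=(\gamma+1-s)k/s$.
Theorem~\ref{main}, applied with $t/b$ in the role of $s$, has the same density
hypothesis and needs only $d_K(v)\ge k-1+b/2$.
It therefore contains both repairs.
Under the hypotheses of either repair, Theorem~\ref{iterate} shows in addition
that $K$ becomes a clique in $O(\log n)$ rounds.

As for the uncorrected statement, it is true for $\gamma\ge2s-3$ by
Corollary~\ref{asprinted}, and false for $1<\gamma\le2s-4$ by
Theorem~\ref{counter}.
We have not determined where it holds in the remaining strip
$2s-4<\gamma<2s-3$.
The repaired original argument does not establish it there either.

\section{Conclusion}

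With its degree hypothesis corrected, the density theorem for data polishing
follows from one weighted count of missing edges and the inequality
$(M-am)^2\ge0$.
This proof is shorter than the original one, gives a stronger result, and
confirms the corollary of~\cite{micro} as printed.
It would be interesting to find the exact boundary of validity of the printed
statement, and an equally short density guarantee for Jaccard polishing, where
edges leaving the pseudo clique can lower the similarity.

\begin{thebibliography}{9}

\bibitem{micro}
T.~Uno, H.~Maegawa, T.~Nakahara, Y.~Hamuro, R.~Yoshinaka and M.~Tatsuta,
Micro-Clustering: Finding Small Clusters in Large Diversity,
arXiv:1507.03067 (2015).

\bibitem{report}
T.~Uno, T.~Nakahara, H.~Maegawa and Y.~Hamuro,
Clustering by Clique Enumeration and Data Cleaning like Method (in Japanese),
IPSJ SIG Technical Report 2014-AL-146, No.~2 (2014).

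\bibitem{sparsify}
V.~Satuluri, S.~Parthasarathy and Y.~Ruan,
Local Graph Sparsification for Scalable Clustering,
Proc.\ ACM SIGMOD (2011).

\bibitem{triangle}
R.~Gupta, T.~Roughgarden and C.~Seshadhri,
Decompositions of Triangle-Dense Graphs,
arXiv:1309.7440 (2013).

\bibitem{systems}
E.~Kipouridis and K.~Tsichlas,
On the Convergence of Network Systems,
arXiv:1902.04121 (2019).

\end{thebibliography}

\end{document}
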